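# How Many Eigenbases Does a Discrete Markov Bridge Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The Discrete Markov Bridge of Li et al. learns a rate matrix in a fixed eigenbasis. Its accessibility theorem, that any positive distribution can be carried to any other, selects that eigenbasis from $n!$ candidates after seeing both distributions on $n$ states. We ask how many eigenbases are needed when they may be designed freely. The answer has a sharp threshold at total variation error $1/e$. The $n$ cyclic shifts of the original eigenbasis achieve error below $1/e$ for every pair, and $O(\log n)$ eigenbases achieve any larger constant error. Any smaller constant error requires $e^{\Theta(n)}$ eigenbases, even if arbitrary commuting families of rate matrices are allowed. For zero error we introduce tree bridges and prove that exactly $(n-1)!$ of the $n^{n-1}$ rooted trees connect each generic pair. Consequently $O(n^{3/2}e^n)$ eigenbases replace the original $n!$. This is optimal up to a factor $O(n^2)$ among commuting families with $n-1$ learnable nonnegative rates.

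## 1 Introduction

Training a discrete diffusion model requires the transition kernel $e^{Q}$ of a rate matrix $Q$. For a large vocabulary this is affordable only when $Q$ has special structure, which explains the popularity of uniform and absorbing noise [2, 3, 4]. The Discrete Markov Bridge (DMB) of Li, Wang, Zhu, Wu and Zheng [1] makes $Q$ learnable by fixing its eigenvectors and training its eigenvalues. Its expressiveness is supported by an accessibility theorem: for any positive distributions $q,p$ on $n$ states, some matrix of the DMB form satisfies $p=qe^Q$.

The proof of that theorem orders the states by $p_x/q_x$, so it draws on $n!$ different eigenbases. The algorithm fixes one of them before training. This raises a question: **how many eigenbases must be fixed in advance so that learning eigenvalues alone connects every pair of distributions?**

Let $N(n,\varepsilon)$ be the least number of commuting families of rate matrices that achieve total variation error $\varepsilon$ on every pair. The only earlier bound we know is $N(n,0)\le n!$, implicit in [1]. We prove the following for fixed $\varepsilon$ and large $n$. Every upper bound uses families with a fixed eigenbasis.

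| Error | Number of families |
|---|---|
| $1/2\le\varepsilon<1$ | $2$ |
| $1/e<\varepsilon<1/2$ | between $\Omega(\log\log n)$ and $O(\log n)$ |
| $\varepsilon=1/e$ | at most $n$ |
| $0\le\varepsilon<1/e$ | $e^{\Theta(n)}$ |

The paper makes three contributions.

- **Tree Bridges (Section 3):** We extend the DMB matrix from orderings to rooted trees, keeping $n-1$ parameters and a closed-form exponential.
- **A Sharp Threshold (Section 4.1):** We show that $1/e$ separates polynomially many from exponentially many eigenbases. The lower bound comes from an inequality valid for all commuting stochastic matrices.
- **Exact Accessibility (Section 4.2):** We show that a random tree connects any given pair with probability at least $n!/n^n$. No random choice of a commuting family with $n-1$ rates has a better guarantee.

## 2 Preliminaries and Related Works

### 2.1 Commuting Families of Rate Matrices

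Let $n\ge2$ and $[n]=\{1,\dots,n\}$. Write $\Delta$ for the probability row vectors on $[n]$ and $\Delta^\circ$ for the strictly positive ones. Let $u$ be the uniform distribution, $\mathbf e_y$ the point mass at $y$, and $\mathbf 1$ the all-ones column. Total variation distance is
$$\mathrm{TV}(p,p')=1-\sum_y\min\{p_y,p'_y\}.$$

A *rate matrix* has nonnegative off-diagonal entries and zero row sums. A *commuting family* is a nonempty set of pairwise commuting rate matrices. The rate matrices diagonalized by one fixed basis form such a family. So do the integrals $\int_0^t Q_s\,ds$ of all time-dependent schedules within one commuting family. An *$(n-1)$-rate family* is a set
$$\Big\{\sum_{i=1}^{n-1}a_iG_i:\ a_i\ge0\Big\},$$
where the $G_i$ are commuting rate matrices.

A *library* is a finite list of commuting families. Matrices in different families need not commute. A library is *$\varepsilon$-accessible from $q$* if, for every $p\in\Delta^\circ$, some matrix $Q$ in one of its families satisfies $\mathrm{TV}(qe^Q,p)\le\varepsilon$. It is *$\varepsilon$-accessible* if this holds from every $q\in\Delta^\circ$. We define $N(n,\varepsilon)$ as the least size of an $\varepsilon$-accessible library.

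Positivity is needed when $\varepsilon=0$, because $e^Q$ cannot shrink a support. However, $\inf_Q\mathrm{TV}(qe^Q,p)$ is 1-Lipschitz in each of $q$ and $p$. Lower bounds on this infimum may therefore use distributions with zero entries.

### 2.2 Related Works

**Discrete Diffusion Models.** Campbell et al. [3] use commuting rate matrices to integrate the forward equation. More flexible noising processes appear in [5, 6], and processes that move tokens up a hierarchy appear in [7, 8]. To our knowledge, the number of eigenbases needed for accessibility has not been studied.

**Reachable Sets.** Fernández de Bobadilla et al. [9] determine reachable sets and minimum transition times under norm bounds on the generator, and study the volumes of these sets. Our generators may be arbitrarily large, and the constraint is that they commute.

**Combinatorial and Geometric Tools.** The diagonalization in Section 3 extends that of [1] and is an instance of the spectral theory of semigroup walks [10]. Our tree count applies recursively the cycle lemma and the concave majorant decomposition, which go back to Spitzer [11]; see also [12]. The bounds between $1/e$ and $1/2$ use sampling and Erdős–Szekeres arguments familiar from scrambling permutations [13, 14]. Combining Lewis's basis [15] with the Brascamp–Lieb inequality is an idea of Ball [16].

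## 3 Tree Bridges

### 3.1 The Rate Matrix

Let $T$ be a tree on $[n]$ with root $o$. Write $T_x$ for the set consisting of $x$ and its descendants, and $x^+$ for the parent of $x\ne o$. Let $G_x$ be the rate matrix under which every state of $T_x$ jumps to $x^+$ at rate one. The *tree family* of $T$ is
$$\mathcal F_T=\Big\{\sum_{x\neq o}a_xG_x:\ a_x\ge0\Big\}.$$

For the path with $x^+=x+1$, the entry in position $(x,y)$ with $x<y$ is $a_{y-1}$. This is the DMB matrix. Each ordering of the states gives such a path, and we call its family a *chain*. The eigenbases of [1] are those of the $n!$ chains.

For $q,p\in\Delta^\circ$ and nonempty $A\subseteq[n]$, put $\rho(A)=p(A)/q(A)$. Call a rooted tree *admissible* for $(q,p)$ if $\rho(T_x)\le\rho(T_{x^+})$ for every non-root $x$.

**Proposition 3.1 (Diagonalization).** The indicator columns $\mathbf 1_{T_y}$, $y\in[n]$, are a common eigenbasis of $\mathcal F_T$. The equation $p=qe^Q$ has a solution in $\mathcal F_T$ if and only if $T$ is admissible. The solution is then
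$$a_x=\ln\rho(T_{x^+})-\ln\rho(T_x).\tag{1}$$

### 3.2 Finding a Tree

Given an ordering of the states, let $F_q(y)$ be the $q$-mass of the states up to and including $y$. Call the ordering *dominant* for $(q,p)$ if $F_p\le F_q$.

Every ordering has a dominant cyclic shift: start immediately after a state where $F_q-F_p$ is smallest. This is the cycle lemma, and it gives a linear-time construction.

**Algorithm 1 (Exact bridge).** Input: $q,p\in\Delta^\circ$.

1. Take a dominant cyclic shift of $1,\dots,n$, and an empty stack.
2. For each state $y$ in that order:
   - Start a tree $C$ consisting of the root $y$.
   - While the stack is nonempty and its top tree $B$ has $\rho(B)\le\rho(C)$, pop $B$ and add it to $C$ as a child subtree of $y$.
   - Push $C$.
3. Return the remaining tree with the rates (1).

Appendix A proves Proposition 3.1 and the correctness of the algorithm.

## 4 Theoretical Foundations

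### 4.1 Approximate Accessibility

**Theorem 4.1 (Sharp Threshold).** Let $n\ge2$.

- **(a)** If $1/2\le\varepsilon<1-1/n$, then $N(n,\varepsilon)=2$.
- **(b)** If $1/e<\varepsilon<1/2$, then $\log_2\log_2n-C_\varepsilon\le N(n,\varepsilon)\le C_\varepsilon\ln n$, where $C_\varepsilon$ depends only on $\varepsilon$.
- **(c)** The $n$ cyclic shifts of one chain form a $(1/e)$-accessible library.
- **(d)** If $0<\delta\le1/e$, then
$$\exp(\delta^3n/54)-1\le N(n,1/e-\delta)\le2n^{3/2}e^n.$$

The lower bound in (d) persists when the library is designed for the source distribution. This is relevant to DMB, which chooses its ordering from the data histogram.

**Theorem 4.2 (Known Source).** Let $q\in\Delta^\circ$, $\eta=\max_yq_y$ and $0<\delta\le1/e$. Every library that is $(1/e-\delta)$-accessible from $q$ has at least $\exp(\delta^3/(54\eta))-1$ families.

The threshold comes from the next two lemmas, whose constants both tend to $1/e$.

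**Lemma 4.3 (Dominant Orderings).** If an ordering is dominant for $q,p\in\Delta$, then its chain satisfies
$$\inf_Q\mathrm{TV}(qe^Q,p)\le(1-1/n)^n.$$

**Lemma 4.4 (Commuting Kernels).** Let $k\ge2$, let $K_1,\dots,K_k$ be commuting stochastic matrices, and let $S_1,\dots,S_k$ partition $[n]$, with empty parts allowed. For every $q\in\Delta$,
$$\frac1k\sum_{i=1}^k\sum_{y\in S_i}\min\{(qK_i)_y,\ kq_y\}\le1-\Big(1-\frac1k\Big)^k.\tag{2}$$

When every part has mass $1/k$, inequality (2) reads
$$\frac1k\sum_i\mathrm{TV}\big(qK_i,\ q(\cdot\mid S_i)\big)\ge(1-1/k)^k.$$

The intuition is as follows. If each $K_i$ carried $q$ to $q(\cdot\mid S_i)$, the final state would reveal which kernel was applied last. Commutativity says that the final law does not depend on the order of application. Lemma 4.4 quantifies this conflict, and concentration of measure then yields one target that defeats a whole library. The proofs are in Appendices B and C.

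### 4.2 Exact Accessibility

Call a pair $q,p\in\Delta^\circ$ *generic* if $\rho(A)\ne\rho(B)$ for all disjoint nonempty sets $A,B$. Which trees are admissible depends on the pair, but for generic pairs their number does not.

**Theorem 4.5 (Counting Bridges).** Every generic pair has exactly $(n-1)!$ admissible trees. Every pair of positive distributions has at least $(n-1)!$.

For a commuting family $\mathcal F$, let $v(\mathcal F)$ be the outer volume of $\{ue^Q:Q\in\mathcal F\}$ divided by the volume of $\Delta$.

**Theorem 4.6 (Reachable Volume).** Every $(n-1)$-rate family satisfies $v(\mathcal F)\le n!/n^n$, and every tree family attains equality. Every commuting family satisfies
$$v(\mathcal F)\le(\sqrt2/e)^{n-1}.$$

There are $n^{n-1}$ rooted trees on $[n]$. By Theorem 4.5, a uniformly random tree connects any given positive pair with probability at least $n!/n^n$. Averaging Theorem 4.6 over targets shows that no random $(n-1)$-rate family can guarantee more.

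**Theorem 4.7 (Exact Accessibility).**

- **(a)** A $0$-accessible library of chains must contain all $n!$ chains.
- **(b)** There is a $0$-accessible library of at most $\lceil4n^2\,n^n/n!\rceil\le2n^{3/2}e^n$ tree families.
- **(c)** Every $0$-accessible library of $(n-1)$-rate families has size at least $n^n/n!$. For arbitrary commuting families, $N(n,0)\ge(e/\sqrt2)^{n-1}$.

The proofs are in Appendices D, E and F.

## 5 Practical Issues

**Cost of a Tree Bridge.** A tree bridge stores $n-1$ parents and $n-1$ rates. To compute $qe^Q$, form the subtree sums $q(T_y)$, multiply them by the eigenvalues of $e^Q$, and subtract from each result those of its children. This takes $O(n)$ arithmetic operations, as for a chain.

**Two Stages Remove the Obstruction.** The lower bounds concern choosing one family for the whole bridge. Running one fixed chain and then its reversal connects every positive pair exactly.

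To see this, use only the last rate of the chain $1,\dots,n$ to reach $q'=\kappa q+(1-\kappa)\mathbf e_n$, for any $0<\kappa\le1$. The reversed chain is admissible for $(q',p)$ if
$$\frac{p_y}{q'_y}\ge\frac{p(\{y+1,\dots,n\})}{q'(\{y+1,\dots,n\})}\qquad(y<n).$$
As $\kappa\to0$, the left side diverges and the right side stays bounded. One switch between two fixed eigenbases therefore does what otherwise requires exponentially many.

## 6 Conclusion

Learning eigenvalues in a few fixed eigenbases has a universal worst-case accuracy limit of $1/e$. Cyclic shifts of the DMB matrix reach this limit, and no subexponential library improves on it by a constant. For exact accessibility, chains need all $n!$ orderings. Trees reduce the number to $e^nn^{O(1)}$, which is optimal up to polynomial factors for commuting families with the same number of rates.

## References

[1] H. Li, Y. Wang, S.-C. Zhu, Y. N. Wu, Z. Zheng. Discrete Markov Bridge. arXiv:2505.19752, 2025.

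[2] J. Austin, D. Johnson, J. Ho, D. Tarlow, R. van den Berg. Structured denoising diffusion models in discrete state-spaces. NeurIPS, 2021.

[3] A. Campbell et al. A continuous time framework for discrete denoising models. NeurIPS, 2022.

[4] A. Lou, C. Meng, S. Ermon. Discrete diffusion modeling by estimating the ratios of the data distribution. ICML, 2024.

[5] O. Zekri, T. Uscidda, N. Boullé, A. Korba. Generalized discrete diffusion from snapshots. arXiv:2603.21342, 2026.

[6] G. Bartosh, T. Pandeva, S. Karmalkar, J. Zazo. Forward-learned discrete diffusion: Learning how to noise to denoise faster. arXiv:2605.18204, 2026.

[7] C. Zhou et al. Next semantic scale prediction via hierarchical diffusion language models. arXiv:2510.08632, 2025.

[8] Z. Wu, H. Yang, J. Dong, V. Tarokh. Rethinking token prediction: Tree-structured diffusion language model. arXiv:2604.03537, 2026.

[9] A. Fernández de Bobadilla, M. Hontarenko, G. Müller-Rigat, K. Życzkowski. Reachable sets under Kolmogorov dynamics in the probability simplex. arXiv:2609.38382, 2026.

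[10] K. S. Brown. Semigroups, rings, and Markov chains. J. Theoret. Probab. 13, 2000.

[11] F. Spitzer. A combinatorial lemma and its application to probability theory. Trans. Amer. Math. Soc. 82, 1956.

[12] J. Abramson, J. Pitman. Concave majorants of random walks and related Poisson processes. Combin. Probab. Comput. 20, 2011.

[13] J. Spencer. Minimal scrambling sets of simple orders. Acta Math. Acad. Sci. Hungar. 22, 1972.

[14] A. Girão, L. Michel, Y. Tamitegama. Small families of partially shattering permutations. Combinatorica 46, 2026.

[15] D. R. Lewis. Finite dimensional subspaces of $L_p$. Studia Math. 63, 1978.

[16] K. Ball. Volume ratios and a reverse isoperimetric inequality. J. London Math. Soc. 44, 1991.

[17] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. Ann. Probab. 18, 1990.

[18] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. Trans. Amer. Math. Soc. 133, 1968.

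# Appendices

## A Proof of the Tree Construction

*Proof of Proposition 3.1.* For a column $f$,
$$(G_xf)(z)=\mathbf 1_{T_x}(z)\,\big(f(x^+)-f(z)\big).$$
If $y\in T_x$, this gives $G_x\mathbf 1_{T_y}=-\mathbf 1_{T_y}$. Otherwise $\mathbf 1_{T_y}$ is constant on $T_x\cup\{x^+\}$, so $G_x\mathbf 1_{T_y}=0$.

When descendants are listed before ancestors, the columns $\mathbf 1_{T_y}$ form a triangular matrix with unit diagonal. They are therefore a common eigenbasis, and the $G_x$ commute. For $Q=\sum a_xG_x$ we obtain
$$(qe^Q)(T_y)=r_y\,q(T_y),\qquad r_o=1,\quad r_y=e^{-a_y}r_{y^+}.\tag{3}$$
Thus $p=qe^Q$ if and only if $r_y=\rho(T_y)$ for all $y$. This is equivalent to (1), and those rates are nonnegative exactly when $T$ is admissible. ∎

*Correctness of Algorithm 1.* For disjoint nonempty sets, $\rho(A\cup B)$ is a weighted average of $\rho(A)$ and $\rho(B)$. We show by induction that the stack holds admissible trees on consecutive intervals of the ordering, with $\rho$ strictly decreasing from bottom to top.

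After $B$ is attached, the enlarged tree $C$ has $\rho(C)\ge\rho(B)$. Subtrees attached to the same root earlier have smaller $\rho$ than $B$. Hence $C$ stays admissible, and the stopping rule preserves the strict decrease.

If two or more trees remained at the end, the bottom one would have $\rho>\rho([n])=1$. Its states form a prefix, so this contradicts dominance. There are $n$ pushes and at most $n$ pops. ∎

## B Proof of the Known-Source Bound

### B.1 Proof of Lemmas

*Proof of Lemma 4.4.* Let $D_i$ be the diagonal matrix of the indicator of $S_i$, and set
$$B=\frac1k\sum_iK_iD_i,\qquad\gamma=(1-1/k)^k.$$
For $m\in\mathbb Z_{\ge0}^k$, let $W_m$ be the sum of the products $K_{i_1}D_{i_1}\cdots K_{i_\ell}D_{i_\ell}$ over all words containing each letter $i$ exactly $m_i$ times. We claim that, entrywise,
$$W_m\le K^m:=K_1^{m_1}\cdots K_k^{m_k}.$$

Both sides are $I$ when $m=0$. Otherwise let $m^{(i)}$ be $m$ with its $i$-th entry lowered by one. Splitting by the last letter, induction and commutativity give
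$$W_m=\sum_{i:m_i>0}W_{m^{(i)}}K_iD_i\le K^m\sum_{i:m_i>0}D_i\le K^m.$$

Since $B^\ell=k^{-\ell}\sum_{|m|=\ell}W_m$ and $K^m\mathbf 1=\mathbf 1$, it follows that
$$\sum_{\ell\ge0}B^\ell\mathbf 1\le\sum_mk^{-|m|}\mathbf 1=\gamma^{-1}\mathbf 1.$$
So the column $\phi=\gamma\sum_{\ell\ge0}B^\ell\mathbf 1$ has entries in $[0,1]$ and satisfies $B\phi=\phi-\gamma\mathbf 1$.

For $y\in S_i$ we have $(qB)_y=(qK_i)_y/k$. A minimum of two numbers is at most any convex combination of them. Hence the left side of (2) equals
$$\sum_y\min\{(qB)_y,q_y\}\le qB\phi+q(\mathbf 1-\phi)=1-\gamma.\qquad∎$$

**Lemma B.1 (Concentration).** Let $q\in\Delta$ and $\eta=\max_yq_y$. Let $S$ contain each state independently with probability $1/k$. Suppose that adding or removing $y$ changes $f(S)$ by at most $kq_y$. For $0<t\le1$,
$$\Pr\big(f(S)\ge\mathbb Ef(S)+t\big)\le\exp\Big(-\frac{t^2}{4k\eta}\Big).$$

*Proof.* Reveal the states one at a time. The martingale increment at $y$ is $M_y=(\mathbf 1_S(y)-1/k)Z_y$, where $Z_y$ depends only on earlier states and $|Z_y|\le kq_y$. Its conditional variance is at most $kq_y^2$.

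Put $\lambda=t/(2k\eta)$, so that $|\lambda M_y|\le1$. Using $e^x\le1+x+x^2$ on $[-1,1]$,
$$\mathbb E\,e^{\lambda(f-\mathbb Ef)}\le\exp\Big(\lambda^2k\sum_yq_y^2\Big)\le e^{\lambda^2k\eta}.$$
Markov's inequality gives the result. ∎

### B.2 Proof of the theorem

*Proof of Theorem 4.2.* Let the library be $\mathcal F_1,\dots,\mathcal F_N$. Set $t=\delta/3$ and $k=\lceil3/(e\delta)\rceil$. Then $3\le k\le4/(e\delta)\le3/(2\delta)$, and
$$\gamma=(1-1/k)^k\ge(1-1/k)/e\ge1/e-t.$$
Define
$$f_j(S)=\sup_{Q\in\mathcal F_j}\sum_{y\in S}\min\{(qe^Q)_y,kq_y\},\qquad g(S)=kq(S).$$

By Lemma 4.4, $\frac1k\sum_if_j(S_i)\le1-\gamma$ for every partition into $k$ parts. Assign the states to parts independently and uniformly. Each part then has the law of $S$ in Lemma B.1, so $\mathbb Ef_j(S)\le1-\gamma$. Also $\mathbb Eg(S)=1$.

Lemma B.1 applies to each $f_j$ and to $-g$, with failure probability at most $\beta=\exp(-\delta^3/(54\eta))$. Suppose that $(N+1)\beta<1$. Then some set $S$ satisfies
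$$g(S)>1-t,\qquad\max_jf_j(S)<1-\gamma+t.$$

This set is nonempty. Let $p=q(\cdot\mid S)$, so that $p_y=kq_y/g(S)$ on $S$ and
$$\sum_{y\in S}(p_y-kq_y)_+=(1-g(S))_+<t.$$
Taking the infimum over the entire library,
$$\inf_Q\mathrm{TV}(qe^Q,p)\ge1-\max_jf_j(S)-(1-g(S))_+>\gamma-2t\ge1/e-\delta.$$
The strict inequality also holds for positive targets close to $p$, contradicting accessibility. Hence $N\ge\beta^{-1}-1$. ∎

## C Proof of the Sharp Threshold

### C.1 Proof of Lemmas

Consider the chain $1,\dots,n$. For any $s\in\Delta$ with $s_1>0$, we may take $r_y=s_1+\dots+s_y$ in (3). With $r_0=F_q(0)=0$, this gives
$$(qe^Q)_y=F_q(y)r_y-F_q(y-1)r_{y-1}\ge F_q(y)s_y.\tag{4}$$
When bounding an infimum over $Q$, we may also allow $s_1=0$ by taking a limit.

*Proof of Lemma 4.3.* Relabel the states so that the ordering is $1,\dots,n$. Put $t_y=p_y/F_p(y)$, with $t_y=1$ if $F_p(y)=0$. Then
$$t_1=1,\qquad p_y=t_yF_p(y),\qquad F_p(y-1)=(1-t_y)F_p(y).$$

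Let $j$ be the largest index with $\sum_{y\ge j}t_y\ge1$. Define
$$s_y=0\ \ (y<j),\qquad s_j=1-\sum_{y>j}t_y,\qquad s_y=t_y\ \ (y>j).$$
Then $s\in\Delta$ and $s_y\le t_y$ for all $y$. Thus $F_p(y)s_y\le p_y$, and dominance gives $F_p(y)s_y\le F_q(y)s_y$. By (4) and the arithmetic–geometric mean inequality,
$$\inf_Q\mathrm{TV}(qe^Q,p)\le1-\sum_yF_p(y)s_y=F_p(j)(1-s_j)=\prod_{y=1}^n(1-s_y)\le(1-1/n)^n.\qquad∎$$

### C.2 Proof of the theorem

**Parts (c) and (d).** Part (c) follows from the cycle lemma, Lemma 4.3, and the strict inequality $(1-1/n)^n<1/e$. The lower bound in (d) is Theorem 4.2 with $q=u$. The upper bound is Theorem 4.7(b), proved independently in Appendix F.

**Part (a).** By the Markov–Kakutani theorem, commuting affine self-maps of $\Delta$ have a common fixed point. Given one commuting family, let $q$ be a common stationary distribution, and let $p$ be the point mass at its least likely state. The error is at least $1-1/n$, so one family does not suffice.

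For the upper bound, use a chain and its reversal. For $q\in\Delta^\circ$, the two values of $F_q(y)$ sum to $1+q_y>1$. So for one of the two orderings, the set $A=\{y:F_q(y)>1/2\}$ has $p(A)\ge1/2$.

Choose a positive $s$ sufficiently close to $p(\cdot\mid A)$. By (4), $(qe^Q)_y\ge p_y/(2p(A))$ for every $y\in A$. These lower bounds are at most $p_y$ and sum to $1/2$. Hence the error is at most $1/2$.

**Part (b), upper bound.** Write $\varepsilon=1/e+2\delta$, and choose $k$ with $4e^{-2k\delta^2}<1/(4k)$. For $\omega\in[n]^{2k}$, let $\hat q$ and $\hat p$ be the empirical distributions of its first and last $k$ entries. Their joint support has at most $2k$ states. By the cycle lemma on that support, a uniformly random ordering is dominant for $(\hat q,\hat p)$ with probability at least $1/(2k)$.

Draw $M=\lfloor32k^2\ln n\rfloor+1$ independent orderings. For fixed $\omega$, Chernoff's bound shows that fewer than $M/(4k)$ are dominant with probability at most $e^{-M/(16k)}<n^{-2k}$. We can therefore fix $M$ orderings such that, for every $\omega$, at least a fraction $1/(4k)$ of them are dominant.

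Given $q,p$, draw $\omega\sim q^{\otimes k}\otimes p^{\otimes k}$, and independently draw one of the $M$ orderings uniformly. The Dvoretzky–Kiefer–Wolfowitz inequality [17] states that the empirical distribution function of $k$ independent samples has uniform error above $\delta$ with probability at most $2e^{-2k\delta^2}$. By the choice of $k$, with positive probability the ordering is dominant for $(\hat q,\hat p)$ and both errors are at most $\delta$. Hence some ordering in the list satisfies $F_p\le F_q+2\delta$.

In that ordering, define $\tilde p$ by $F_{\tilde p}=(F_p-2\delta)_+$ before the last state, and $F_{\tilde p}=1$ at the last state. Then $F_{\tilde p}\le F_q$ and $\mathrm{TV}(p,\tilde p)\le2\delta$. By Lemma 4.3, the infimum of the error is at most $(1-1/n)^n+2\delta<\varepsilon$.

**Part (b), lower bound.** Take an $\varepsilon$-accessible library of size $N$, and fix an odd integer $m>5/(1-2\varepsilon)$. Let $u_A$ denote the uniform distribution on $A$. For every $m$-set $A$ and every $y\in A$, select a kernel $K=e^Q$ from the library with
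$$(u_AK)_y\ge1-\varepsilon-\frac1m>\frac12+\frac3{2m}.\tag{5}$$

Let $K_1,\dots,K_L$ be the finitely many kernels selected from one family, and put
$$\pi=\mathbf 1^\top\prod_{i=1}^L(I-K_i/2)^{-1}.$$
The factors commute, and each is entrywise at least $I$. Thus $\pi>0$ and $\pi(I-K_i/2)\ge0$, so $\pi K_i\le2\pi$. Order the states by increasing $\pi$, breaking ties arbitrarily. Then
$$\sum_{x\succeq y}K_i(x,y)\le\frac{(\pi K_i)_y}{\pi_y}\le2.\tag{6}$$
This assigns one ordering to each family.

By the Erdős–Szekeres theorem, a sequence of $\ell$ distinct numbers has a monotone subsequence of length at least $\sqrt\ell$. Suppose that $n\ge m^{2^{N-1}}$. Applying the theorem $N-1$ times gives an $m$-set $A$ on which every ordering equals the first ordering or its reverse.

The middle element $y$ of $A$ then has $(m-1)/2$ predecessors in $A$ in every ordering. By (6), every selected kernel satisfies
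$$(u_AK)_y\le\frac{(m-1)/2+2}{m}=\frac12+\frac3{2m},$$
contradicting (5). Hence $n<m^{2^{N-1}}$, and so $N>\log_2\log_2n-\log_2\log_2m$. ∎

## D Proof of the Bridge Count

*Proof of Theorem 4.5.* First let $(q,p)$ be generic. Represent an ordering $x_1,\dots,x_m$ of a nonempty set $A$ by the polygonal path from the origin with steps $(q_{x_i},p_{x_i})$. Its chord has slope $\rho(A)$. By genericity, no three vertices of the path are collinear. Call the ordering an *arc* if all intermediate vertices lie strictly below the chord.

*Step 1: there are $(m-1)!$ arcs on $A$.* The $m$ nonempty partial sums of $p_{x_i}-\rho(A)q_{x_i}$ are distinct. Otherwise a proper nonempty block $B$ would satisfy $\rho(B)=\rho(A)=\rho(A\setminus B)$. A cyclic shift is an arc exactly when it starts immediately after the largest partial sum. So exactly one of the $m$ shifts of each ordering is an arc.

*Step 2: every ordering is uniquely a concatenation of arcs with strictly decreasing slopes.* For existence, cut the path at the corners of its least concave majorant. The pieces are arcs because no three vertices are collinear. Conversely, the chords of any such concatenation form a concave majorant whose corners lie on the path. It is therefore the least concave majorant.

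*Step 3: the ordering $x_1,\dots,x_m$ is an arc if and only if every piece of $x_1,\dots,x_{m-1}$ has slope below $\rho(A)$.* If the ordering is an arc, the first piece is a proper prefix and has slope below $\rho(A)$. The other pieces have smaller slopes. Conversely, if all slopes are below $\rho(A)$, the majorant lies strictly below the full chord except at the origin. So do all intermediate vertices.

Disjoint blocks have distinct slopes, so they can be arranged in decreasing order in exactly one way. By Steps 2 and 3, an arc on $A$ is therefore equivalent to the following data:

- an element $o\in A$;
- a partition of $A\setminus\{o\}$ into blocks $B$ with $\rho(B)<\rho(A)$;
- an arc on each block.

An admissible tree on $A$ has the same description, with root $o$ and an admissible tree on each block. Here too the inequalities are strict by genericity. Induction on $|A|$ shows that admissible trees and arcs are equally numerous, and Step 1 gives the count $(n-1)!$.

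Finally, generic pairs are dense in $\Delta^\circ\times\Delta^\circ$. Approximate any positive pair by generic ones, and pass to a subsequence on which the set of admissible trees is constant. Admissibility is a closed condition, so these $(n-1)!$ trees are admissible in the limit. ∎

## E Proof of the Volume Bound

### E.1 Proof of Lemmas

Let $V$ be the space of row vectors with sum zero. Use the first $n-1$ entries as coordinates on both $V$ and $\Delta$, so that $\Delta$ has volume $1/(n-1)!$. For an off-diagonal position $j=(x,y)$, let $b_j$ be the coordinate row vector of $\mathbf e_y-\mathbf e_x$.

**Lemma E.1 (Jacobian).** Let $z\mapsto Q(z)$ be a linear map from $\mathbb R^{n-1}$ into a commuting space of matrices with zero row sums. Let $J$ be the absolute determinant of $z\mapsto\sum_jQ(z)_jb_j$. For closed $C\subseteq\mathbb R^{n-1}$, the volume of $\{ue^{Q(z)}:z\in C\}$, divided by that of $\Delta$, is at most
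$$\frac{n!}{n^n}\int_CJ\,e^{\operatorname{tr}Q(z)}\,dz.$$

*Proof.* By commutativity, the derivative of $z\mapsto ue^{Q(z)}$ is $h\mapsto uQ(h)e^{Q(z)}$. The vector $uQ(h)\in V$ has coordinates $\frac1n\sum_jQ(h)_jb_j$.

Right multiplication by $e^{Q(z)}$ preserves $V$ and acts as the identity on $\mathbb R^n/V$. Its determinant on $V$ is therefore $e^{\operatorname{tr}Q(z)}$. The absolute Jacobian is $n^{-(n-1)}Je^{\operatorname{tr}Q(z)}$. The area formula and the identity $(n-1)!/n^{n-1}=n!/n^n$ finish the proof. ∎

We also use two published results.

- **Lewis [15].** Let $L$ be a $d$-dimensional subspace of $\mathbb R^E$, with $E$ finite, on which no coordinate vanishes identically. Then $L$ has a linear parametrization $z\mapsto(c_j\langle\theta_j,z\rangle)_{j\in E}$ by $\mathbb R^d$, where $c_j>0$, the $\theta_j$ are unit vectors, and $\sum_jc_j\theta_j\theta_j^\top=I$.
- **Geometric Brascamp–Lieb inequality [16].** For such $c_j,\theta_j$ and any probability density $f$ on $\mathbb R$, we have $\int_{\mathbb R^d}\prod_jf(\langle\theta_j,z\rangle)^{c_j}\,dz\le1$.

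### E.2 Proof of the theorem

**Families with $n-1$ rates.** Let $Q(z)=\sum_iz_iG_i$ and $C=[0,\infty)^{n-1}$. Put $\tau_i=-\operatorname{tr}G_i$, which is the sum of the off-diagonal entries of $G_i$.

The incidence matrix of a directed graph is totally unimodular, so any $n-1$ of the vectors $b_j$ have determinant $0$ or $\pm1$. Multilinearity gives $J\le\prod_i\tau_i$. If some $\tau_i$ is zero, then $J=0$ and the volume is zero. Otherwise $\int_Ce^{\operatorname{tr}Q(z)}dz=1/\prod_i\tau_i$. Lemma E.1 gives $v(\mathcal F)\le n!/n^n$.

**Equality for trees.** Integrating Theorem 4.5 over $p$, with $q=u$, gives $\sum_Tv(\mathcal F_T)\ge(n-1)!$. The sum has $n^{n-1}$ terms, each at most $(n-1)!/n^{n-1}$. Every term therefore attains the bound.

**Arbitrary commuting families.** Let $L$ be the linear span of $\mathcal F$. If $uL\ne V$, the smooth map $Q\mapsto ue^Q$ on $L$ has nowhere surjective derivative. Its image is then null by Sard's theorem.

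Suppose that $uL=V$. If $Q\in L$ and $uQ=0$, then $uQ'Q=uQQ'=0$ for all $Q'\in L$. Thus $Q$ annihilates both $V$ and $u$, so $Q=0$. It follows that $\dim L=n-1$.

Apply Lewis's theorem to the off-diagonal entries that do not vanish identically on $L$, writing $Q(z)_j=c_j\langle\theta_j,z\rangle$. Taking traces in $\sum_jc_j\theta_j\theta_j^\top=I$ gives $\sum_jc_j=n-1$. Let $C$ be the set of $z$ for which $Q(z)$ is a rate matrix. The Brascamp–Lieb inequality with $f(t)=e^{-t}\mathbf 1_{t\ge0}$ gives
$$\int_Ce^{\operatorname{tr}Q(z)}\,dz\le1.$$

By the Cauchy–Binet formula and the Cauchy–Schwarz inequality,
$$J^2=\det\Big(\sum_jc_j\theta_jb_j\Big)^2\le\det\Big(\sum_jc_j\theta_j\theta_j^\top\Big)\det\Big(\sum_jc_jb_j^\top b_j\Big).$$
The first factor is one. The second is a principal cofactor of a weighted graph Laplacian with trace $2(n-1)$. By the matrix-tree theorem, it equals $1/n$ times the product of the $n-1$ largest Laplacian eigenvalues. The arithmetic–geometric mean inequality bounds it by $2^{n-1}/n$.

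Lemma E.1 and $n!\le e\,n^{n+1/2}e^{-n}$ now give
$$v(\mathcal F)\le\sqrt{\frac{2^{n-1}}n}\;\frac{n!}{n^n}\le\Big(\frac{\sqrt2}{e}\Big)^{n-1}.\qquad∎$$

## F Proof of Exact Accessibility

**Part (a).** For $q=u$, a chain is admissible exactly when each state after the first has $p$-mass at least the average of its predecessors. Fix an ordering, and give its $i$-th state $p$-mass proportional to $n^i$. In any other ordering, some state $y$ has a predecessor $x$ with $p_x\ge np_y$. The average over its predecessors is then at least $p_x/(n-1)>p_y$. Only the fixed ordering is admissible, so the library must contain its chain.

**Part (b).** The condition $\rho(T_x)\le\rho(T_{x^+})$ is equivalent to $\rho(T_x)\le\rho(T_{x^+}\setminus T_x)$. The admissible trees of a generic pair are therefore determined by the signs of the polynomials
$$p(A)q(B)-p(B)q(A),\qquad A,B\text{ disjoint and nonempty}.$$
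There are at most $3^n$ of these, of degree two in $2n$ variables.

Warren's theorem [18] states that $m\ge\ell$ real polynomials of degree at most $D$ in $\ell$ variables realize at most $(4eDm/\ell)^\ell$ sign vectors with no zero entry. Generic pairs thus fall into at most
$$(4e\,3^n/n)^{2n}<e^{4n^2}$$
classes, each with a fixed set of admissible trees.

Draw $M=\lceil4n^2n^n/n!\rceil$ independent uniform rooted trees. By Theorem 4.5, all of them fail for a given class with probability $(1-n!/n^n)^M\le e^{-4n^2}$. By the union bound, some choice of $M$ trees serves every generic pair. The pairs served by finitely many trees form a closed subset of $\Delta^\circ\times\Delta^\circ$, so this choice serves every positive pair. Finally, $n!\ge\sqrt{2\pi n}\,(n/e)^n$ gives $M\le2n^{3/2}e^n$.

**Part (c).** The sets reachable from $u$ must cover $\Delta^\circ$, so their relative volumes sum to at least one. Both bounds follow from Theorem 4.6. ∎

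## G Limitations

The thresholds $1/e$ and $1/2$ are exact, but some growth rates remain open. Between the thresholds, the bounds are of order $\log\log n$ and $\log n$. At zero error, the base $e$ is proved optimal for $(n-1)$-rate families, while for arbitrary commuting families the bounds have bases $e/\sqrt2$ and $e$. The libraries in Theorems 4.1(b) and 4.7(b) are obtained by random sampling.

The results concern worst-case transport of single-token distributions, and make no claim about the likelihood of a trained model. Theorem 4.2 is informative only when the source has no large atom. The lower bounds do not apply to models that also learn their eigenvectors.
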